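# BEST POSSIBLE CONSTANT FOR BANDWIDTH SELECTION WITH DEPENDENT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Marron (1992) found the smallest asymptotic variance with which the optimal bandwidth of a kernel density estimator can be estimated from independent data. We extend their theorem to stationary data with β-mixing coefficients of order $k^{-a}$. Joint densities are not assumed, so ties and near ties are allowed. For $a>3$ the constant becomes a long-run variance, which contains a new term for ties. It is a local asymptotic minimax lower bound at independent sequences and at nondegenerate functions of Markov chains with this mixing rate, given a smooth marginal density. A single selector attains the constant at every process with $a>3$ whose marginal density has Sobolev smoothness above $17/4$. The exponent 3 is exact: for $1<a\le 3$ the local minimax constant is infinite, even at an independent sequence.

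*Key words and phrases.* Absolute regularity, bandwidth selection, information bound, kernel density estimator, Markov chain.

## 1. Introduction

Kernel density estimates are routinely computed from time series and from the output of Markov chain simulations. As with independent data, their quality depends mainly on the bandwidth. See Silverman (1986) for background. A data based bandwidth is commonly judged by its relative distance from the minimizer of the mean integrated squared error (MISE).

For independent data this problem is well understood. Hall and Marron (1991) showed that the relative error cannot be of smaller order than $n^{-1/2}$. Fan and Marron (1992), building on Bickel and Ritov (1988), found the best constant at this rate. The selectors of Chiu (1991), Hall, Sheather, Jones and Marron (1991) and Kim, Park and Marron (1994) attain it for smooth densities. Wu and Tsai (2004) treat the multivariate case.

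Less is known under dependence. Hart and Vieu (1990) proved first order optimality of a form of cross-validation that leaves out neighboring observations. Hall, Lahiri and Truong (1995) studied a plug-in rule for functions of Gaussian processes, where the bandwidth for independent data often remains a good choice. Sköld and Roberts (2003) showed that the ties produced by the Metropolis–Hastings algorithm change even the leading term of the optimal bandwidth. Information bounds for linear functionals of Markov chains are due to Penev (1991) and Greenwood and Wefelmeyer (1995). We know of no such bound for bandwidth selection with dependent data.

This paper gives the bound, a selector that attains it, and the exact mixing exponent at which it breaks down. The argument of Fan and Marron reduces the optimal bandwidth to two functionals of the marginal density. That reduction is not available here, because the bandwidth also depends on the chance that two observations nearly coincide, summed over all lags. This sum has to be estimated with error $n^{-1/2}$, although at long lags it is masked by accidental coincidences. For the lower bound, one has to perturb a dependent process while keeping it stationary, mixing and marginally smooth.

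The results are stated and discussed in Section 2 and proved in Section 3.

## 2. Main results

Let $(X_i)_{i\in\mathbb Z}$ be a stationary real sequence with law $Q$ and marginal density $g$. We observe $X_1,\dots,X_n$. Let $h_n(Q)$ be any minimizer of

$$M(h)=E_Q\int\Big\{\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big)-g(x)\Big\}^2dx .$$

Throughout, $K$ is a symmetric, square integrable probability density with a finite sixth moment. We assume that $L=K*K$ is twice continuously differentiable, and that $|x^jL^{(j)}(x)|$, $j=0,1,2$, are bounded by a multiple of $\chi(x)=(1+|x|)^{-4}$. The Gaussian, Epanechnikov and biweight kernels qualify. Put

$$\mu_j=\int x^jK,\quad R=\int K^2,\quad c_1=(R/\mu_2^2)^{1/5},\quad \kappa=\frac{\mu_4}{4\mu_2},\quad \theta_r(g)=\int (g^{(r)})^2 .$$

Let $\beta_Q(k)$ be the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws, with $\beta_Q(0)=1$. Let $W^s$ be the $L_2$ Sobolev space of order $s$.

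Fix $s\ge4$, $a>1$ and a stationary law $P$ with marginal density $f\in W^s$ and $\beta_P(k)=O(k^{-a})$. Writing $Q^{(n)}$ for the law of the sample, define

$$H_n(P,C)=\Big\{Q:\ \|g\|_{W^s}\le C,\ \ \sup_{k\ge1}k^a\beta_Q(k)\le C,\ \ \int\sqrt{dQ^{(n)}dP^{(n)}}\ge \frac1C\Big\}.$$

For independent sequences the last condition describes a Hellinger ball about $f$ with radius of order $n^{-1/2}$, as in Fan and Marron (1992). The local minimax risk is

$$\mathcal R_n(P,C)=\inf_{\hat h}\sup_{Q\in H_n(P,C)}E_Q\Big(\frac{\hat h}{h_n(Q)}-1\Big)^2 .$$

Ties enter through

$$T_i=\sum_{k\ge1}1\{X_{i+k}=X_i\},\qquad A=A(P)=1+2E_PT_0 .$$

Here $A<\infty$, because $P(X_k=X_0)\le\beta_P(k)$. Lemma 1 shows that $h_n(P)\sim c_1\{A/(n\theta_2(f))\}^{1/5}$. When $a>3$ and $f^{(4)}\in L_4$, define

$$\ell_i=\frac25\Big\{\frac{T_i}A-\frac{f^{(4)}(X_i)}{\theta_2(f)}\Big\},\qquad B^2(P)=\lim_{n\to\infty}\frac1n\operatorname{Var}_P\sum_{i=1}^n\ell_i. \tag{2.1}$$

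The limit exists and is finite by Lemma 3. It does not depend on $K$. The condition $f^{(4)}\in L_4$ is automatic for $s\ge17/4$, since $W^{1/4}\subset L_4$. For independent data, (2.1) is the constant of Fan and Marron,

$$B^2(f)=\frac4{25}\Big\{\frac{\int (f^{(4)})^2f}{\theta_2(f)^2}-1\Big\}.$$

For the lower bound we use the following condition. Its second part says that an observation can vary while the others are held fixed.

**Condition M.** We have $X_i=\xi(Y_i)$, where $\xi$ is measurable and $Y$ is a stationary Markov chain on a Polish space with $\beta_Y(k)=O(k^{-a})$. The set $I=\{f>0\}$ is an interval. There is an integer $u\ge1$ such that every point of $I$ has an open neighborhood $U$ and a nonzero measure $\nu$ with

$$\operatorname{Law}\big((Y_{-u},Y_u,(X_j)_{0<|j|<u}),\,X_0\big)\ \ge\ \nu\otimes\operatorname{Leb}_U. \tag{2.2}$$

Inequality (2.2) holds for a coordinate of a Metropolis–Hastings chain whose target and proposal densities are positive and continuous. It holds for autoregressions of any finite order with a continuous regression function and a positive continuous innovation density. It also holds for a function of any Markov chain observed with independent additive noise of positive continuous density.

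Below, $Z$ is standard normal.

**Theorem 1.** *Let $a>3$, $s\ge4$ and $f^{(4)}\in L_4$. Suppose that $P$ is i.i.d. or satisfies Condition M. If $\Lambda\ge0$ is continuous, even and nondecreasing on $[0,\infty)$, then*

$$\lim_{C\to\infty}\liminf_{n\to\infty}\inf_{\hat h}\sup_{Q\in H_n(P,C)}E_Q\,\Lambda\Big(\sqrt n\,\frac{\hat h-h_n(Q)}{h_n(Q)}\Big)\ \ge\ E\Lambda(B(P)Z).$$

*If $P$ is i.i.d., the supremum may be restricted to i.i.d. laws.*

We now construct a selector that attains the bound. The definitions are needed only for large $n$. Write $h=n^{-1/5}e^y$ and

$$\varphi(x)=\frac{L(x)+xL'(x)}R,\qquad \varphi_{i,k}=\varphi\Big(\frac{X_{i+k}-X_i}h\Big).$$

Let $m=\lceil n^{1/5}/\log n\rceil$, and let $m^*$ be the smallest number $2^jm$, $j\geq1$, that exceeds $n^{1/4}$. Put $\mathcal D=\{m,2m,4m,\dots,m^*/2\}$ and $n'=n-2m^*$. With $\tau_d=d^3n^{-1/2}\log^3n$, set

$$N_i(d,e)=\sum_{k=e+1}^{e+d}\chi\big(n^{1/5}(X_{i+k}-X_i)\big),\qquad V_i(d,e)=1\{N_i(d,e)>\tau_d\}\sum_{k=e+1}^{e+d}\varphi_{i,k},$$

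$$\hat A(y)=1+\frac2{n'}\sum_{i=1}^{n'}\Big[\sum_{k=1}^m(\varphi_{i,k}-\varphi_{i,m^*+k})+\sum_{d\in\mathcal D}\{V_i(d,d)-V_i(d,m^*)\}\Big]. \tag{2.3}$$

Thus short lags are always counted, while a group of long lags is counted only if it contains many near ties. The subtracted terms correct for accidental coincidences. Thresholding is used for a related purpose by Cai and Low (2005).

For $r=2,3$, let $\hat\theta_r$ be the average of $w_r(X_i-X_j)$ over $1\le i<j\le n$ with $j-i>m^*$, where

$$w_r(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\omega^{2r}\cos(\omega x)\,d\omega,\qquad \Omega=\frac{n^{1/9}}{\log n}.$$

This combines the frequency cutoff of Chiu (1991) and Wu (1995) with the deletion of neighbors of Hart and Vieu (1990). Put

$$\hat\Psi(y)=c_1^{-5}e^{5y}(\hat\theta_2-\kappa h^2\hat\theta_3)-\hat A(y).$$

To locate a root, we use a pilot bandwidth. With $\phi_n$ the empirical characteristic function, let

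$$\tilde\theta=\frac1{2\pi}\int_{|\omega|\le\log n}\omega^4|\phi_n(\omega)|^2d\omega,\qquad \tilde A=1+\frac2n\#\{1\le i<j\le n:\ j-i\le\log n,\ X_i=X_j\}.$$

Define $\tilde y$ by $n^{-1/5}e^{\tilde y}=\min[1,c_1\{\tilde A/(n\tilde\theta)\}^{1/5}]$. Let $\hat y$ be the smallest minimizer of $|\hat\Psi|$ on $[\tilde y-1,\tilde y+1]$. The selector is $\hat h^*=n^{-1/5}e^{\hat y}$. It depends only on the data and on $K$.

**Theorem 2.** *Let $a>3$ and $s>17/4$. Condition M is not assumed. For every $C$ and every sequence $Q_n\in H_n(P,C)$, under $Q_n$,*

$$\sqrt n\,\frac{\hat h^*-h_n(Q_n)}{h_n(Q_n)}\ \longrightarrow\ N(0,B^2(P))$$

*in distribution, and the second moments converge.*

The condition $a>3$ cannot be weakened.

**Theorem 3.** *Let $1<a\le3$ and $s\ge4$. There is a constant $c>0$, depending only on $A(P)$, such that for all large $C$,*

$$\liminf_{n\to\infty}n^{2(a-1)/(a+1)}\,\mathcal R_n(P,C)\ \ge\ c\,C^{4/(a+1)}.$$

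*This remains true if the marginal density is known to be $f$.*

Together the three theorems determine the local minimax constant. If $s>17/4$ and $P$ is i.i.d. or satisfies Condition M, then

$$\lim_{C\to\infty}\liminf_{n\to\infty}n\mathcal R_n(P,C)=\lim_{C\to\infty}\limsup_{n\to\infty}n\mathcal R_n(P,C)=\begin{cases}B^2(P),&a>3,\\ \infty,&1<a\le3.\end{cases}$$

There is a corresponding result for the relative error in MISE.

**Theorem 4.** *Put $\Delta(h)=M(h)/M(h_n(Q))-1$. Under the assumptions of Theorem 1,*

$$\lim_{C\to\infty}\liminf_{n\to\infty}\inf_{\hat h}\sup_{Q\in H_n(P,C)}n^2E_Q\Delta(\hat h)^2\ \ge\ 12B^4(P).$$

*Under those of Theorem 2, $n\Delta(\hat h^*)\to2B^2(P)Z^2$ in distribution.*

**Remark 1.** The densities of Fan and Marron have bounded integrable fourth derivatives, so Theorem 1 covers them with $s=4$. In the i.i.d. case our alternatives are $f+tv$, with $v\in C_c^\infty$ and $t=O(n^{-1/2})$. They lie in Fan and Marron's class after an arbitrarily small enlargement of its Hölder constant and envelope. For our kernels, the choice $\Lambda(x)=x^2$ therefore recovers their main theorem. The same alternatives give $12B^4(f)$ in Theorem 4, where their bound is $4B^4(f)$.

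**Remark 2.** At an i.i.d. law, Theorem 2 attains $B^2(f)$ uniformly over the dependent alternatives as well. So knowledge of independence has no first order value when $a>3$. By Theorem 3, it improves the rate of convergence when $1<a<3$.

**Remark 3.** Dependence can make the problem harder or easier. Suppose that each observation repeats its predecessor with probability $p$ and is otherwise drawn afresh from $f$. Then $A=(1+p)/(1-p)$. A run of length $N$ contributes $N^2$ to $\sum(1+2T_i)$, and $E(N^2-AN)^2/EN=4p(1+p)/(1-p)^3$. Hence

$$B^2(P)=\frac{1+p}{1-p}B^2(f)+\frac{4p}{25(1-p^2)}.$$

For normal $f$ and $p=0,\ 0.5,\ 0.9$, this gives $B(P)=1.300,\ 2.275,\ 5.731$.

In the other direction, take the transition density $f(x')\{1+\epsilon\eta(x)\eta(x')\}$. Here $\eta$ has mean 0 and variance 1 under $f$, and $|\epsilon|\,\|\eta\|_\infty^2<1$. Then

$$B^2(P)=B^2(f)+\frac{8\epsilon}{25(1-\epsilon)}\Big(\frac{\int f^{(4)}\eta f}{\theta_2(f)}\Big)^2,$$

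which is below $B^2(f)$ if $\epsilon<0$ and the integral is nonzero.

**Remark 4.** We do not claim attainment for $4\le s\le17/4$, the lower bound for dependent laws outside Condition M, or sharpness of the rate in Theorem 3.

## 3. Proofs

Lemma 1 describes $h_n(Q)$ by an equation. Lemmas 2–6 show that $\hat\Psi$ estimates this equation, and Lemma 7 supplies the perturbations for the lower bound.

Unless stated otherwise, $Q=Q_n$ is an arbitrary sequence in $H_n(P,C)$, expectations are under $Q$, and $\beta=\beta_Q$. A limit proved for all such sequences is uniform over $H_n(P,C)$. The variable $y$ ranges over a fixed compact interval. Constants in $\lesssim$ may depend on this interval and on $K,P,C,s,a$. Note that $g$ and $g''$ are uniformly bounded.

Let $D_k$ be the law of $(X_0,X_k)$ minus $g\otimes g$. It has zero marginals and total variation norm at most $2\beta(|k|)$. Define

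$$\gamma_k(y)=\int\varphi\Big(\frac{x-x'}h\Big)D_k(dx,dx'),\qquad A_n(Q,y)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\gamma_k(y),$$

$$\Psi_n(Q,y)=c_1^{-5}e^{5y}\{\theta_2(g)-\kappa h^2\theta_3(g)\}-A_n(Q,y).$$

Write $h_n(Q)=n^{-1/5}e^{y_n(Q)}$, and define $y_*$ by $e^{5y_*}=c_1^5A/\theta_2(f)$.

**Lemma 1.** *Let $a>1$ and $s\ge4$.*

(i) *Each finite-dimensional law of $Q$ converges in total variation to that of $P$, and $g\to f$ in $W^{s'}$ for every $s'<s$.*

(ii) *$A_n\to A$ and $\Psi_n\to A\{e^{5(y-y_*)}-1\}$, uniformly in $y$ and together with their first derivatives. Also $y_n(Q)\to y_*$ and $\Psi_n(Q,y_n(Q))=O(n^{-4/5})$.*

(iii) *With $y=y_n(P)$,*

$$y_n(Q)-y_n(P)=-\frac{1+o(1)}{5A}\{\Psi_n(Q,y)-\Psi_n(P,y)\}+O(n^{-4/5}).$$

**Proof.** Take an event depending on a fixed number of consecutive observations, whose probabilities under $P$ and $Q$ differ by $\delta$. Its empirical frequency has variance $O(1/n)$ under both laws, uniformly in the event. It therefore gives a test with total error $O(1/(n\delta^2))$. Every test has total error at least half the squared Hellinger affinity, hence at least $1/(2C^2)$. So $\delta=O(n^{-1/2})$. In particular $g\to f$ in $L_1$, hence in $L_2$, and interpolation gives (i).

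As $h\to0$, $\varphi(x/h)\to1\{x=0\}$ and $\partial_y\varphi(x/h)\to0$, boundedly and for each $x$. By (i), $\gamma_k\to P(X_k=X_0)$ and $\gamma_k'\to0$ uniformly in $y$. Both are $\lesssim\beta(|k|)$. This proves the convergence of $A_n$ and $\Psi_n$.

With $\phi_K,\phi_g$ denoting characteristic functions,

$$M(h)=\frac1{2\pi}\int\{1-\phi_K(h\omega)\}^2|\phi_g(\omega)|^2d\omega+\frac1{nh}\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)\int L\Big(\frac{x-x'}h\Big)dD_k. \tag{3.1}$$

For large $n$, $|\phi_g|\ge1/2$ on a fixed neighborhood of 0. So the first term is $\gtrsim\min(h^4,1)$ for all $h>0$. Since $0\le L\le R$, the last integral is at least $R-h\|g\|_\infty$ for $k=0$, and at least $-\min\{h\|g\|_\infty,2R\beta(|k|)\}$ otherwise. The second term is therefore at least $R/(2nh)$ for all $h$ below a fixed constant. It is always nonnegative.

Since $M(n^{-1/5})\lesssim n^{-4/5}$, the minimum exists, and $M\ge2\min M$ outside a fixed compact interval of values of $y$.

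Next, for all real $x$,

$$-2x\phi_K'(x)\{1-\phi_K(x)\}=\mu_2^2(x^4-\kappa x^6)+O(x^8).$$

Differentiating (3.1) thus gives

$$\partial_yM=Rn^{-4/5}e^{-y}\{\Psi_n(Q,y)+O(n^{-4/5})\}. \tag{3.2}$$

The rest of (ii) follows. The mean value theorem gives (iii). □

In Lemmas 2–6 we assume $a>3$. We use three standard consequences of mixing.

First, making the observations on the two sides of a gap of length $q$ independent changes their law by at most $\beta(q)$ in total variation. We call this *cutting* the gap. Suppose that $\zeta$ and $\zeta'$ depend on index sets at distance $q$, each a union of at most two intervals. At most three cuts make them independent, so

$$|\operatorname{Cov}(\zeta,\zeta')|\lesssim\|\zeta\|_\infty\|\zeta'\|_\infty\,\beta(q). \tag{3.3}$$

Second, let $\eta_i=\eta(X_i,\dots,X_{i+k})$ and $|t_i|\le1$. Davydov's (1968) inequality bounds a covariance across a gap $q$ by a multiple of $\beta(q)^{1/2}$ times the two $L_4$ norms. Hence

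$$\operatorname{Var}\sum_{i\le n}t_i\eta_i\lesssim(k+1)\,n\,(E\eta_0^4)^{1/2}. \tag{3.4}$$

Third, put $Z_n(\eta)=n^{-1/2}\sum_{i=1}^n(\eta_i-E\eta_i)$. Expanding the fourth power and cutting the larger of the two outer gaps gives

$$EZ_n(\eta)^4\lesssim\|\eta\|_\infty^4\sum_{q\ge0}(q+1)\beta((q-k)_+)\lesssim(k+1)^2\|\eta\|_\infty^4. \tag{3.5}$$

For a bounded even function $w\in L_2$, write $\bar w=w*g$ and

$$w^\circ(x,x')=w(x-x')-\bar w(x)-\bar w(x')+\int\bar wg .$$

The next proof combines the cutting argument of Yoshihara (1976) with a use of the marginals of $|D_k|$ in the manner of Viennet (1997).

**Lemma 2.** *Let $\Pi$ be a finite set of pairs $(i,j)$ with $j-i\ge k\ge1$, each having at least one index in $[1,n]$. Then*

$$\operatorname{Var}\sum_{\Pi}w^\circ(X_i,X_j)\lesssim nk^{3-a}\sup|w|^2+|\Pi|\,\|w\|_2^2 .$$

*For any such set, finite or not, the number of its pairs with $X_i=X_j$ has variance $\lesssim nk^{3-a}$.*

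**Proof.** Consider the covariance of the terms $(i,j)$ and $(i',j')$. Order the four indices and cut the largest gap $q$, which is at least $k/3$. There are $\lesssim nq^2$ configurations with a given $q$. The total error from cutting is therefore

$$\lesssim n\sup|w|^2\sum_{q\ge k/3}q^2\beta(q)\lesssim nk^{3-a}\sup|w|^2 .$$

After the cut, the covariance vanishes if one index has been isolated, because $w^\circ$ is degenerate. It also vanishes if the two pairs have been separated. In the remaining case $i,i'$ lie on the left and $j,j'$ on the right. By degeneracy, and because each $D_k$ has zero marginals, the covariance then equals

$$\iint w(x-z)\,w(x'-z')\,D_{i'-i}(dx,dx')\,D_{j'-j}(dz,dz').$$

The marginals of $|D_l|$ have densities at most $2g$ and mass at most $2\beta(|l|)$. Their $L_2$ norms are thus $\lesssim\beta(|l|)^{1/2}$. By the Cauchy–Schwarz and Young inequalities, the last display is

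$$\lesssim\|w\|_2^2\,\beta(|i'-i|)^{1/2}\beta(|j'-j|)^{1/2}$$

in absolute value. Sum over $(i',j')$ and then over $\Pi$.

For the final assertion take $w=1_{\{0\}}$. Then $\bar w=0$ and $\|w\|_2=0$. Infinite sets are handled by Fatou's lemma, since the expected number of ties is finite. □

Let $T_i^{(k)}$ count only the ties at lags $1,\dots,k$, and let $F_k$ be $f^{(4)}$ truncated at $\pm k$. Define $\ell_i^{(k)}$ by substituting these in (2.1). Put $\epsilon_k=k^{3-a}+\|f^{(4)}-F_k\|_4^2$.

**Lemma 3.** *Let $f^{(4)}\in L_4$. For each $k$, $Z_n(\ell^{(k)})$ converges under $Q$ to a law $N(0,B_k^2)$, with convergence of variances. The number $B_k$ depends only on $P$ and $k$. The limit (2.1) exists, and $B_k\to B(P)$.*

**Proof.** The autocovariances of $\ell^{(k)}$ converge by Lemma 1(i) and are dominated by (3.3). So the variances converge.

Divide the sum into alternating blocks of lengths about $n^{1/2}$ and $n^{1/4}$. The short blocks are negligible by (3.3). Making the long blocks independent costs $O(n^{1/2-a/4})=o(1)$ in total variation. Lyapunov's condition follows from (3.5).

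Finally, Lemma 2 and (3.4) give $\sup_n\operatorname{Var}_PZ_n(\ell-\ell^{(k)})\lesssim\epsilon_k\to0$. □

**Lemma 4.** *If $s>17/4$, then*

$$E\big[\sqrt n\{\hat\theta_2-\theta_2(g)\}-2Z_n(f^{(4)})\big]^2\to0,\qquad E\{\hat\theta_3-\theta_3(g)\}^2\lesssim n^{-5/9}.$$

**Proof.** We have $\sup|w_r|\le\Omega^{2r+1}$ and $\|w_r\|_2^2\le\Omega^{4r+1}$. The bias of $\hat\theta_r$ is

$$\lesssim\Omega^{-2(s-r)}+n^{-1}\Omega^{2r+1}(m^*)^{1-a}.$$

This is $o(n^{-1/2})$ for $r=2$ and $O(n^{-5/18})$ for $r=3$. By Lemma 2, the average of $w_r^\circ$ has variance $\lesssim n^{-2}\Omega^{4r+1}$. This is $o(1/n)$ for $r=2$ and $O(n^{-5/9})$ for $r=3$.

What remains is a centered sum of the $\bar w_r(X_i)$, with weights $2n^{-1}\{1+O(m^*/n)\}$. By Lemma 1(i), $\bar w_2\to f^{(4)}$ in $W^{1/4}$, hence in $L_4$. Similarly $\|\bar w_3\|_4\lesssim\Omega^2$. Now apply (3.4). □

The next lemma handles the long lags. We will use the elementary inequality

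$$E\sup_y\zeta(y)^2\lesssim\sup_yE\{\zeta(y)^2+\zeta'(y)^2\} \tag{3.6}$$

for continuously differentiable random functions on a compact interval.

**Lemma 5.**

$$nE\sup_y\Big[\frac1{n'}\sum_{i=1}^{n'}\sum_{d\in\mathcal D}\{V_i(d,d)-V_i(d,m^*)\}-\sum_{m<k\le m^*}\gamma_k(y)\Big]^2\to0 .$$

**Proof.** Fix $d\in\mathcal D$ and $e\in\{d,m^*\}$, and write $V=V_0(d,e)$ and $N=N_0(d,e)$. Let $E_*$ denote expectation when $X_0$ is made independent of $X_{e+1},\dots,X_{e+d}$. By stationarity, $E_*V$ does not depend on $e$.

*Bias.* The variable $V$ differs from $\sum_{k=e+1}^{e+d}\varphi_{0,k}$ by $O(\tau_d)$, and $|V|\lesssim d$. Therefore

$$EV_0(d,d)-E_*V=\sum_{d<k\le2d}\gamma_k+O(\tau_d\beta(d)),\qquad EV_0(d,m^*)-E_*V=O(d\beta(m^*)).$$

Summed over $\mathcal D$, the errors are $\lesssim n^{-1/2}m^{3-a}\log^3n+(m^*)^{1-a}=o(n^{-1/2})$, uniformly in $y$.

*A fourth moment.* Put $\delta=dn^{-1/5}$. We claim that

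$$E_*N^4\lesssim\delta+\delta^4. \tag{3.7}$$

Let $\chi_k(x)=\chi(n^{1/5}(X_k-x))$ and

$$S_r(x)=\sum_{1\le k_1\le\dots\le k_r\le d}E\,\chi_{k_1}(x)\cdots\chi_{k_r}(x).$$

Then $S_1\lesssim\delta$ and $E_*N^4\le24\int S_4g$. Split each product at its largest gap $q$, as in Doukhan and Louhichi (1999). This gives

$$S_r\le U_r+\sum_{j=1}^{r-1}S_jS_{r-j},$$

where $U_r(x)$ is the sum of the absolute covariances between the two factors.

Each such covariance is $\lesssim n^{-1/5}$ for every $x$. By Fubini's theorem, its Lebesgue integral is $\lesssim n^{-1/5}\beta(q)$. Its $L_2$ norm is hence $\lesssim n^{-1/5}\beta(q)^{1/2}$. There are $\lesssim d(q+1)^{r-2}$ tuples with a given $q$. It follows that $\|U_2\|_2$, $\|U_3\|_1$ and $\|U_4\|_1$ are all $\lesssim\delta$. In turn,

$$\int S_2^2g\lesssim\delta^2+\delta^4,\qquad\int S_3g\lesssim\delta+\delta^3,\qquad\int S_4g\lesssim\delta+\delta^4 .$$

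This proves (3.7).

*Variance.* Let $\zeta_i$ be $V_i(d,e)$ or its derivative in $y$. The indicator in $V_i$ does not depend on $y$, so $|\zeta_0|\lesssim N1\{N>\tau_d\}\le d$. Since $e\ge d$, (3.7) gives

$$E\zeta_0^2\lesssim\tau_d^{-2}(\delta+\delta^4)+d^2\beta(d).$$

The variable $\zeta_j$ depends on the indices $j+\Gamma$, where $\Gamma=\{0\}\cup(e,e+d]$. The set $\Gamma-\Gamma$ is a union of three intervals of length $O(d)$. So the distance between $\Gamma$ and $j+\Gamma$ is at most $d$ for $O(d)$ values of $j$, and takes each larger value at most six times. By the Cauchy–Schwarz inequality and (3.3),

$$\sum_j|\operatorname{Cov}(\zeta_0,\zeta_j)|\lesssim dE\zeta_0^2+d^2\sum_{q>d}\beta(q)\lesssim\frac{\delta^{-4}+\delta^{-1}}{\log^6n}+d^{3-a}.$$

As $d$ runs through $\mathcal D$, $\delta$ doubles, starting from a value at least $1/\log n$. The square roots of these bounds therefore sum to $O(1/\log n+m^{(3-a)/2})=o(1)$. Minkowski's inequality and (3.6) complete the proof. □

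**Lemma 6.** *For every $k\ge1$,*

$$\limsup_{n\to\infty}E\sup_y\big[\sqrt n\{\hat A(y)-A_n(Q,y)\}-2Z_n(T^{(k)})\big]^2\lesssim k^{3-a}.$$

**Proof.** Let $w$ be $\varphi(\cdot/h)$ or its derivative in $y$. The functions $\varphi=(xL)'/R$ and $x\varphi'(x)$ are even, have integral zero and are $O(\chi)$. Hence

$$\sup|w|\lesssim1,\qquad\|w\|_2^2\lesssim h,\qquad\sup|\bar w|\lesssim h^3 .$$

In particular $\gamma_0=1+O(h^3)$. Thus, uniformly in $y$,

$$A_n=1+2\sum_{j=1}^{m^*}\gamma_j+o(n^{-1/2}).$$

Lemma 5 deals with $j>m$. The first inner sum in (2.3) has mean

$$\sum_{j=1}^m(\gamma_j-\gamma_{m^*+j})=\sum_{j=1}^m\gamma_j+o(n^{-1/2}).$$

Consider the part of its average that comes from the lags in $(k,m]$ and $(m^*,m^*+m]$. By Lemma 2 and (3.4), $n$ times the variance of this part, or of its derivative, is

$$\lesssim k^{3-a}+mh+(mh^3)^2=k^{3-a}+o(1).$$

For each $j\le k$, Lemma 1(i) shows that $\varphi_{0,j}-1\{X_j=X_0\}$ and its derivative tend to zero in $L_4(Q)$, uniformly in $y$. By (3.4), these lags may be replaced by exact ties, and $n'$ by $n$. Now use (3.6). □

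For the last lemma, assume Condition M and take expectations under $P$. Fix an integer $b\ge2u$. Let $\mathcal G$ be the space of bounded functions $G(Y_0,\dots,Y_b)$ with $E(G\mid Y_0,Y_b)=0$. For $G\in\mathcal G$, let $v_G$ be the Lebesgue density of the signed measure $\sum_{i=1}^{b-1}E(G;X_i\in\cdot)$. It is bounded and has integral zero.

**Lemma 7.** *The functions $G\in\mathcal G$ with $v_G\in C_c^\infty$ are dense in $\mathcal G$ in the $L_2$ norm.*

**Proof.** Let $G_0\in\mathcal G$. For a compact interval $I_0\subset I$, let $O$ be the event that $X_1,\dots,X_{b-1}\in I_0$. Put

$$G_1=1_O\Big\{G_0-\frac{E(G_01_O\mid Y_0,Y_b)}{P(O\mid Y_0,Y_b)}\Big\}.$$

Then $G_1\in\mathcal G$, and $v_{G_1}$ is supported in $I_0$. By bounded convergence, $G_1\to G_0$ in $L_2$ as $I_0\uparrow I$.

Fix a compact interval $I_1\subset I$ containing $I_0$ in its interior. We claim that every bounded $v$ supported in $I_1$ with $\int v=0$ equals $v_G$ for some $G\in\mathcal G$ with $EG^2\le c(I_1)\|v\|_2^2$. Granting this, apply it to the difference between a mollification of $v_{G_1}$ and $v_{G_1}$ itself. Adding the resulting function to $G_1$ proves the lemma.

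To prove the claim, suppose first that $v$ is supported in a set $U$ as in (2.2). Put $\Xi=(Y_0,Y_{2u},(X_j)_{0<j<2u,\,j\ne u})$. Let $\rho\le1$ be the density of $\nu\otimes\operatorname{Leb}_U$ with respect to the law of $(\Xi,X_u)$, and let $|\nu|$ be the mass of $\nu$. Set

$$G=\rho(\Xi,X_u)\,v(X_u)/|\nu|.$$

Then $E(G\mid\Xi)=0$. By the Markov property this persists if we also condition on $(Y_j)_{j\ge2u}$. Hence $G\in\mathcal G$, only $i=u$ contributes to $v_G$, and $v_G=v$. Also $EG^2\le\|v\|_2^2/|\nu|$.

In general, cover $I_1$ by finitely many such open intervals $U_j$, with consecutive ones overlapping. Write $v=\sum v_j$ with disjointly supported $v_j$ that vanish outside $U_j$. Let $e_j$ be the uniform density on $U_j\cap U_{j+1}$, and put $\sigma_j=\sum_{i\le j}\int v_i$. Apply the first case to each of the functions $v_j+\sigma_{j-1}e_{j-1}-\sigma_je_j$, omitting the two end terms whose coefficients vanish. These functions have integral zero and sum to $v$. □

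**Proof of Theorem 1.** We may assume $B(P)>0$. By monotone convergence, we may also assume that $\Lambda$ is constant outside a compact set.

We use the Hájek–Le Cam theorem in the following form [Le Cam and Yang (2000), Chapter 6]. Suppose that the log likelihood ratios of a sequence of experiments indexed by $z\in\mathbb R$ are $zS_n-z^2J/2+o_P(1)$, with $S_n\to N(0,J)$ in law and $J>0$. Then, for any real $\lambda$,

$$\lim_{c\to\infty}\liminf_{n\to\infty}\inf_{U}\sup_{|z|\le c}E_z\Lambda(U-\lambda z)\ge E\Lambda(\lambda J^{-1/2}Z), \tag{3.8}$$

where the infimum is over all estimators $U$.

First assume Condition M.

*The alternatives.* Take a nonzero $G\in\mathcal G$ with $v_G\in C_c^\infty$. Independently of $Y$, mark the integers by a stationary renewal process whose gaps are 1 or $b$ with equal probability. Call a gap of length $b$ a block. A block starts at a given integer with probability $1/(b+1)$.

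Given the marks and the values of $Y$ at the marks, the paths of $Y$ inside different blocks are independent. For $|t|\le1/(2\|G\|_\infty)$, multiply the conditional law in each block by $1+tG$, with $G$ evaluated on that block. Let $Q_t$ be the resulting law of $(X_i)$. It is stationary, $Q_0=P$, and its marginal density is

$$g_t=f+t\,v_G/(b+1).$$

The joint law of the marks and the marked values of $Y$ does not depend on $t$. Therefore, for $k>2b$,

$$\beta_{Q_t}(k)\le\beta_Y(k-2b)+\beta_{\rm marks}(k-2b)=O(k^{-a})$$

uniformly in $t$. Here we used that the marks are a function of a finite irreducible aperiodic chain.

Enlarge the experiment by revealing the marks, and the path of $Y$ from the last mark at or before 1 to the first mark at or after $n$. The likelihood ratio is then $\prod_j(1+tG_j)$, the product being over the blocks in this stretch. The $G_j$ are bounded martingale differences. By the ergodic theorem,

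$$n^{-1}\sum_jG_j^2\to J=EG^2/(b+1).$$

The martingale central limit theorem gives the expansion required in (3.8), with $t=z/\sqrt n$.

Since $\sqrt{1+x}\ge1+x/2-x^2/2$ for $|x|\le1$, the Hellinger affinity is at least $(1-t^2\|G\|_\infty^2/2)^n$. Passing to the observed sample only increases it. So for each $c$ there is a $C$ such that $Q_{z/\sqrt n}\in H_n(P,C)$ for all $|z|\le c$ and all large $n$.

*The change in the bandwidth.* Given the marks, the law of $(X_0,X_k)$ is affected only by the blocks containing $0$ or $k$ in their interior. There are at most two of these. Hence $A_n(Q_t,y)$ is a polynomial of degree at most two in $t$. For fixed $t$, Lemma 1 with center $Q_t$ shows that it converges to $A(Q_t)$, uniformly in $y$. Its coefficients therefore converge as well.

For the same reason, the series $A(Q_t)=1+2\sum_{k\ge1}Q_t(X_k=X_0)$ can be differentiated term by term. Its derivative at zero is $2E(G\,\mathcal T)/(b+1)$, where $\mathcal T$ is the number of tied pairs $i<j$ with at least one index in $(0,b)$. Also

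$$\partial_t\theta_2(g_t)\big|_{t=0}=\frac2{b+1}\sum_{i=1}^{b-1}E\{Gf^{(4)}(X_i)\},\qquad\theta_3(g_t)-\theta_3(f)=O(t).$$

Lemma 1(iii) now gives $\sqrt n\{y_n(Q_{z/\sqrt n})-y_n(P)\}\to\lambda z$, uniformly for $|z|\le c$, where

$$\lambda=\frac{E(GS)}{b+1},\qquad S=\frac25\Big\{\frac{\mathcal T}A-\sum_{i=1}^{b-1}\frac{f^{(4)}(X_i)}{\theta_2(f)}\Big\}.$$

Apply (3.8) with $U=\sqrt n\log(\hat h/h_n(P))$. Since $\Lambda(\sqrt n(e^{x/\sqrt n}-1))\to\Lambda(x)$ uniformly in $x$, the left side in the theorem is at least $E\Lambda(B_GZ)$, where

$$B_G=\frac{|E(GS)|}{\{(b+1)EG^2\}^{1/2}}.$$

We have $S\in L_2$ by Lemma 2. So by Lemma 7 this bound holds for every nonzero $G\in\mathcal G$.

*The choice of $G$.* Fix $k$, and put

$$S'=\sum_{i=1}^{b-k}\ell_i^{(k)},\qquad G=S'-E(S'\mid Y_0,Y_b).$$

By Lemma 2 and (3.4), $\operatorname{Var}(S-S')\lesssim b\epsilon_k+O_k(1)$, where the last term accounts for the ends of the block. By (3.3) applied to $Y$,

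$$\operatorname{Var}E(\ell_i^{(k)}\mid Y_0,Y_b)=\operatorname{Cov}\{\ell_i^{(k)},E(\ell_i^{(k)}\mid Y_0,Y_b)\}=O_k\big(\beta_Y(\min\{i,b-k-i\})\big).$$

The square roots of these bounds have a sum that is bounded in $b$. So $\operatorname{Var}E(S'\mid Y_0,Y_b)=O_k(1)$. Consequently $EG^2/b\to B_k^2$, and the Cauchy–Schwarz inequality gives

$$\liminf_{b\to\infty}B_G\ge B_k-O(\epsilon_k^{1/2}).$$

Let $k\to\infty$ and use Lemma 3.

*Independent data.* If $P$ is i.i.d., let $Q_t$ be i.i.d. with density $f+tv$, where $v\in C_c^\infty(\{f>0\})$ and $\int v=0$. Then $A_n=1+O(h^3)$. The argument above applies with $J=\int v^2/f$ and $\lambda=-2\int f^{(4)}v/(5\theta_2(f))$. The functions $v/f$ are dense among the centered elements of $L_2(f)$. So the supremum of $\lambda^2/J$ is $B^2(f)$. □

**Proof of Theorem 2.** We begin with the pilot. By Lemma 1(i) and dominated convergence, $E\tilde A\to A$. Also $(2\pi)^{-1}\int_{|\omega|\le\log n}\omega^4|\phi_g|^2\to\theta_2(f)$. By (3.5) and Minkowski's inequality, both

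$$\tilde A-E\tilde A\qquad\text{and}\qquad\Big(\int_{|\omega|\le\log n}\omega^4|\phi_n-\phi_g|^2\Big)^{1/2}$$

have fourth moments $\lesssim n^{-2}\log^{10}n$. The event $|\tilde y-y_*|>1/2$ thus has probability $\lesssim n^{-2}\log^{10}n$. Since $\hat h^*/h_n(Q)\lesssim n^{1/5}$ always, this event contributes $o(1)$ to the normalized second moment. We work on its complement.

Let $y$ range over $[y_*-2,y_*+2]$. By Lemmas 4 and 6 and (3.4), for each $k$,

$$\sqrt n\{\hat\Psi(y)-\Psi_n(Q,y)\}=\frac{2Ae^{5(y-y_*)}}{\theta_2(f)}Z_n(F_k)-2Z_n(T^{(k)})+\rho_{n,k}(y), \tag{3.9}$$

where $\limsup_nE\sup_y\rho_{n,k}^2\lesssim\epsilon_k$. The first two terms have bounded fourth moments by (3.5). Hence, with $\delta_n=\sup_y|\hat\Psi-\Psi_n|$, the sequence $n\delta_n^2$ is uniformly integrable.

By Lemma 1, $\partial_y\Psi_n$ is bounded away from zero for large $n$. If $\delta_n$ is below a small fixed constant, $\hat\Psi$ changes sign in the search interval, so $\hat\Psi(\hat y)=0$. It follows that

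$$|\hat y-y_n(Q)|\lesssim\delta_n+n^{-4/5}.$$

This inequality is trivial when $\delta_n$ is larger. Thus $n\{\hat h^*/h_n(Q)-1\}^2$ is uniformly integrable, and $\hat y\to y_*$ in probability.

The mean value theorem and (3.9) now yield

$$\sqrt n\{\hat y-y_n(Q)\}=Z_n(\ell^{(k)})-\frac{\rho_{n,k}(\hat y)}{5A}+o_Q(1).$$

Let $n\to\infty$ and then $k\to\infty$. Lemma 3 gives the normal limit, and uniform integrability gives convergence of second moments. □

**Proof of Theorem 3.** We insert rare long runs. Take $C\ge\max(2,\|f\|_{W^s})$ so large that $\beta_P(k)\le Ck^{-a}/2$ for all $k\ge1$. Put

$$p=\frac1{8n},\qquad l=\lfloor(Cn)^{1/(a+1)}\rfloor .$$

Start from a sequence with law $P$. Independently of it, mark the integers independently with probability $p$, and attach to each mark an independent draw from $f$. If $(i-l,i]$ contains a mark, replace $X_i$ by the draw attached to the latest such mark. The resulting law $Q$ is stationary with marginal density $f$.

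The process of replacements has mixing coefficient zero at lags $k\ge l$. At smaller positive lags its coefficient is at most $2lp$, because deleting all marks at times $\le0$ changes its future with probability at most $lp$. Therefore

$$\beta_Q(k)\le\beta_P(k)+2lp\,1\{k<l\}\le Ck^{-a}.$$

For large $n$, the total variation distance between $Q^{(n)}$ and $P^{(n)}$ is at most $(n+l)p\le1/4$. Hence $Q\in H_n(P,C)$.

For $k\ge1$, let $q_k$ be the probability that times $0$ and $k$ are replaced from the same mark. Let $r_k$ be the probability that neither is replaced. Then

$$D_k(Q)=q_kD_0(P)+r_kD_k(P),\qquad q_k=\{1+O(lp)\}\,p\,(l-k)_+,\qquad1-r_k\le2lp .$$

Since $\gamma_0\to1$ and $\sum_k\beta_P(k)<\infty$, it follows that

$$A_n(Q,y)-A_n(P,y)=\{1+o(1)\}\,pl^2$$

uniformly in $y$. For $1<a\le3$ we have $pl^2\to0$ and $pl^2\gtrsim n^{-1/2}$. Lemma 1(iii) therefore gives

$$\frac{h_n(Q)}{h_n(P)}-1\sim\frac{pl^2}{5A}\sim\frac{C^{2/(a+1)}}{40A}\,n^{-(a-1)/(a+1)} .$$

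The two sample laws share mass at least $3/4$. For any selector, the larger of its two risks is thus at least $3/16+o(1)$ times the square of this quantity. □

**Proof of Theorem 4.** By (3.1) and the dominated convergence argument of Lemma 1,

$$M(h_n(Q))\sim\tfrac54AR\,e^{-y_*}n^{-4/5}.$$

Put $z=\sqrt n\{h/h_n(Q)-1\}$. Integrating (3.2) from $y_n(Q)$ gives $n\Delta(h)=2z^2+o(1)$, uniformly for bounded $z$. With Theorem 2, this proves the second assertion.

By (3.2), on compact intervals of $y$ the function $M$ is monotone on either side of an $O(n^{-4/5})$ neighborhood of $y_n(Q)$. Outside a fixed compact interval, $\Delta\ge1$. So for every $c$,

$$n\Delta(h)\ge2\min(z^2,c^2)-o(1),$$

uniformly in $h>0$ and $Q\in H_n(P,C)$. Apply Theorem 1 with $\Lambda(z)=4\min(z^4,c^4)$. Then let $c\to\infty$ and use $EZ^4=3$. □
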